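# Deep Solution-Samplers for Combinatorial Problems: A Benign Landscape for End-to-End Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural solver for a combinatorial problem is a deep network that reads an instance, samples a solution, and is trained end to end by policy gradient. Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos obtained a benign landscape for Gibbs distributions, which can be intractable to sample, and judged an analogous result for neural samplers unlikely. We prove one.

Consider a residual graph network with normalization and noise injection, of polynomial width and depth. Its blocks may be arbitrary smooth networks, provided that each can read the sum of the neighboring embeddings. For every distribution over graphs, every approximate first-order stationary point of a regularized policy-gradient objective attains, under greedy decoding, the Goemans–Williamson ratio for Max-Cut up to $\epsilon$. Policy gradient therefore reaches this ratio in polynomial time from every initialization. The result extends to smooth convex functions of the Gram matrix, and hence to the basic semidefinite relaxation of every constraint satisfaction problem. It follows from a general fact about deep noisy residual networks: at a stationary point, appending one more layer cannot help.

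## 1 Introduction

Since the work of Bello et al. [BPL+16], a standard approach to hard combinatorial problems has been to train a network on random instances, sampling solutions during training and decoding greedily afterwards [KHW19]. The network is given no algorithm and is expected to learn one from the costs of its own samples.

Caramanis et al. [CFK+23] proposed to explain this through the optimization landscape. They designed solution generators with polynomially many parameters and no bad stationary points. These generators are mixtures of Gibbs distributions, so for NP-hard problems the difficulty moves into sampling. They asked whether samplable generators can have non-trivial approximation guarantees. They also argued, from the hardness of training neural networks, that a benign-landscape theorem for neural generators probably does not exist.

For neural generators, the closest positive result concerns expressivity. Yau et al. [YKL+24] showed that graph networks can *represent* the best known algorithms for constraint satisfaction. This leaves open whether training finds such weights. We show that it does, for a broad class of deep networks.

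### 1.1 Our Framework

As in [CFK+23], an instance $I$ is drawn from an arbitrary prior $\mathcal R$, and an oracle returns the cost $L(s;I)$ of a solution $s$.

Let $\mathcal M$ be the set of $n\times r$ matrices $V$ with unit rows $v_1,\dots,v_n$, and let $\mathrm{nrm}(\cdot)$ normalize each row of a matrix. A **block** is a map $F(V;I,\theta)\in\mathbb R^{n\times r}$ with weights $\theta=(W,\omega)\in\Theta=[-1,1]^p$. It is linear in the output weights $W$ and may be nonlinear in the hidden weights $\omega$. We assume that $F$ and its partial derivatives in $(V,\theta)$ of order at most six are bounded by $B$ on $\mathcal M\times\Theta$, for every $I$. Constant-depth networks with bounded inputs, built from tanh, GELU and softmax attention, have polynomial $B$.

**Definition 1 (Residual Network).** The input embedding $V_1\in\mathcal M$ is any fixed, possibly randomized, function of $I$. Given weights $\boldsymbol\theta=(\theta_1,\dots,\theta_T)\in\Theta^T$, set
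$$
\Psi_\theta(V)=\mathrm{nrm}\big(V+hF(V;I,\theta)\big),\qquad 
V_{t+1}=\mathrm{nrm}\big(\Psi_{\theta_t}(V_t)+\sqrt{2\nu h}\,\xi_t\big),
$$
where the $\xi_t$ are independent standard Gaussian matrices. The output is $V_{T+1}$, with Gram matrix $X=V_{T+1}V_{T+1}^\top$.

One integer $N$ sets the depth $T=N^9$, the residual scale $h=N^{-7}$ and the penalty on the weights. Either of two penalties may be used:

- **(a)** weight decay, $R(\boldsymbol\theta)=\frac{1}{2N^8}\sum_t\|\theta_t\|^2$, if the block has no hidden weights;
- **(b)** smoothness in depth, $R(\boldsymbol\theta)=\frac{N^4}{2}\sum_{t<T}\|\theta_{t+1}-\theta_t\|^2$, for an arbitrary block.

**Solution Generators.** An instance of Max-Cut is a symmetric matrix $A\ge0$ with zero diagonal and $\sum_{i<j}A_{ij}=1$. The cost of $s\in\{\pm1\}^n$ is $L(s;A)=-\mathrm{cut}_A(s)$. The generator draws a uniform unit vector $z\in\mathbb R^r$ and, using the rows of $V_{T+1}$, sets each $s_i=1$ independently with probability $(1+\langle v_i,z\rangle)/2$. **Greedy decoding** takes the more likely sign instead. The training objective is
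$$
J(\boldsymbol\theta)=r\,\mathbb E[L(s;I)]-\tau\,\mathbb E\log\det(X+\mu\,\mathrm{Id})+R(\boldsymbol\theta).\tag{1}
$$
The middle term is an entropy regularizer: up to constants, the log-determinant is the entropy of a Gaussian with covariance $X+\mu\,\mathrm{Id}$.

**Definition 2 (Stationarity).** The weights $\boldsymbol\theta$ are $\delta$-stationary if
$$\mathrm{gap}(\boldsymbol\theta):=\max_{\boldsymbol\theta'\in\Theta^T}\langle\nabla J(\boldsymbol\theta),\boldsymbol\theta-\boldsymbol\theta'\rangle\le\delta .$$

This includes saddle points and stationary points on the boundary.

**Question 1.** Can a deep neural generator, with all its layers trained, have a non-trivial approximation guarantee at every stationary point?

### 1.2 Our Results

Let $\alpha_{\rm GW}=0.878\ldots$ be the Goemans–Williamson constant.

**Theorem 1.** *For all $n$ and $\epsilon\in(0,1)$ there is $r_0=\mathrm{poly}(n,1/\epsilon)$ with the following property. Let $r\ge r_0$ and consider any block*
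$$F(V;A,\theta)=AV\,W^{(0)}+\Phi(V;A,\omega)\,W^{(1)},$$
*where $\Phi$ is an arbitrary smooth network. There are hyperparameters with $N,1/\nu,1/\tau,1/\mu\le\mathrm{poly}(n,r,p,B,1/\epsilon)$ such that, for every prior and every input embedding:*

1. *At every $N^{-14}$-stationary point of (1), greedy decoding satisfies*
$$\mathbb E[\mathrm{cut}_A(s)]\ \ge\ \alpha_{\rm GW}\,\mathbb E[\mathrm{maxcut}(A)]-\epsilon .$$
2. *From every initialization, projected stochastic policy gradient attains the same bound in expectation, with $2\epsilon$ in place of $\epsilon$. It uses $\mathrm{poly}(n,r,p,B,1/\epsilon)$ updates, sampled instances and cost queries.*

The prior may be a point mass, so a larger constant in Item 2 would give a randomized polynomial-time algorithm that beats $\alpha_{\rm GW}$. Beating it is NP-hard under the Unique Games Conjecture [KKMO07], and unconditionally according to a recent preprint [Ope26].

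Theorem 1 is a special case of a result for convex relaxations. Let $\mathcal E$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal.

**Assumption 1 (Convex Relaxation).** For each instance there is a convex function $f(\cdot\,;I)$ on symmetric matrices such that:

1. *(Smoothness)* On $\mathcal E$, the function $f$ and its derivatives of order at most six have norm at most $K$, where $K\ge1$ and matrices carry the Frobenius norm.
2. *(Alignment)* Some admissible output weights $W^\circ$ give $F(V;I,(W^\circ,\omega))=-\nabla f(VV^\top;I)\,V$ for all $V,I,\omega$.

The learner does not know $W^\circ$. Write $f^*(I)=\min_{\mathcal E}f(\cdot\,;I)$ and
$$
\ell(V;I)=f(VV^\top;I)-\tau\log\det(VV^\top+\mu\,\mathrm{Id}),\qquad J(\boldsymbol\theta)=\mathbb E\,\ell(V_{T+1};I)+R(\boldsymbol\theta).\tag{2}
$$

**Theorem 2.** *Suppose that Assumption 1 holds and $r\ge r_0=\mathrm{poly}(n,K,1/\epsilon)$. There are hyperparameters, polynomially bounded in $n,r,p,B,K,1/\epsilon$ as above, such that for every prior, every $N^{-14}$-stationary point of (2) satisfies*
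$$\mathbb E[f(X;I)-f^*(I)]\le\epsilon .$$
*From every initialization, projected stochastic policy gradient reaches expected error $2\epsilon$ with polynomially many updates and samples.*

**Remark 1 (Hardness of Training).** The hardness results invoked in [CFK+23] concern fitting labels produced by a hidden network. They do not apply here, because a descent direction for the embeddings can be computed from the input.

**Remark 2 (Scope).** Our polynomials have large degree and we have not optimized them. The guarantee is an average over the prior. Since $f\ge f^*$, Markov's inequality also gives expected error at most $\sqrt\epsilon$ on all but a $\sqrt\epsilon$ fraction of instances.

### 1.3 Related Work

**Neural Combinatorial Optimization.** We take the landscape question and the use of entropy regularization from [CFK+23]. Normalized message passing, and its reading as gradient descent on a semidefinite program, come from [YKL+24], which proves representation and generalization bounds but no guarantee for training. Policy gradient for graph networks on Max-Cut was studied experimentally in [YBV19]. Our alignment condition is a form of the algorithmic alignment of [XLZ+20].

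For a single instance, the landscape in the embeddings $V$ is well studied [BM03, BVB16], as is Langevin dynamics on it [LE23]. Our variables are instead the weights of a deep network shared by all instances.

**Gradient Descent Dynamics.** Earlier guarantees for residual networks compare with linear predictors [Sha18], stay close to a random initialization [DLL+19], pass to a mean-field limit [LML+20], or train one block at a time [HALS18]. We obtain a boosting-type guarantee, in the spirit of [HALS18], for end-to-end training at polynomial size.

The optimal-control view of residual networks appears in [E17, HR17, LCTE18], and penalty (b) is from [HR17]. Conservation of the Hamiltonian is classical; for residual networks with weight decay see [Owh23]. Our derivative bounds adapt Bernstein's method and the reverse Poincaré inequality [BGL14]. The matrix flow in Appendix D is a unit-diagonal version of the Bures–Wasserstein flow [LCB+22]. The new step is to show that noise forces the conserved quantity to be small at *every* stationary point, with only polynomial losses.

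## 2 Combinatorial Applications

**Max-Cut (Proof of Theorem 1).** Let
$$f(X;A)=-\tfrac12\sum_{i<j}A_{ij}(1-X_{ij}).$$
Given the embeddings, the generator has $\mathbb E[s_is_j]=X_{ij}/r$ for $i\ne j$. Hence $r\,\mathbb E[L\mid A,X]=f(X;A)-(r-1)/2$, and (1) equals (2) up to a constant. Since $\nabla f=A/4$, Assumption 1 holds with $K=1$, $W^{(0)}=-\mathrm{Id}/4$ and $W^{(1)}=0$.

Greedy decoding outputs $s_i=\mathrm{sign}\langle v_i,z\rangle$. By [GW95], this separates $i$ and $j$ with probability $\arccos(X_{ij})/\pi\ge\alpha_{\rm GW}(1-X_{ij})/2$. The expected cut is therefore at least $-\alpha_{\rm GW}f(X;A)$. As $-f^*(A)\ge\mathrm{maxcut}(A)$, Theorem 2 gives both claims. ∎

The same proof, with a signed adjacency matrix, applies to Max-2XOR.

**Remark 3 (Training and Testing with One Sampler).** The change of decoder can be avoided by a scaling idea as in [LS11]. Let $g$ be the expected greedy cut given $A$ and $X$. Output the greedy cut with probability $-\alpha_{\rm GW}f/g\le1$, and the empty cut otherwise (always, if $g=0$). The expected cost is exactly $\alpha_{\rm GW}f$. With $1/\alpha_{\rm GW}$ in place of the factor $r$ in (1), Theorem 1 then holds for the sampler being trained. This gives a neural answer to the open question of [CFK+23].

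**Remark 4 (Unknown Costs).** Suppose that the network sees only matrices $A_1,\dots,A_k$, while the oracle uses $A=\sum_jm_jA_j$ with unknown $|m_j|\le1$. A block that reads each $A_jV$ satisfies Assumption 1, so Theorem 1 still holds.

**Constraint Satisfaction.** Fix an arity and an alphabet, and let payoffs lie in $[0,1]$. Use one row for each variable–value pair and one reference row. An assignment $x$ gives row $(i,a)$ the sign $2\cdot\mathbf 1[x_i=a]-1$, and the reference row the sign $1$. For a constraint $c$, let $X_c$ be the submatrix on the reference row and the rows of its variables. For a distribution $\pi$ over its local assignments, let $M_c(\pi)$ be the second-moment matrix of the signs.

The basic semidefinite relaxation [Rag08] maximizes the average local payoff subject to $X_c=M_c(\pi_c)$. Define
$$g_c(X_c)=\min_\pi\big\{-\mathbb E_\pi[\mathrm{payoff}_c]+\|X_c-M_c(\pi)\|_F/\epsilon\big\}.$$
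This is a convex, $1/\epsilon$-Lipschitz function of a constant number of variables. Convolving it with a Gaussian of standard deviation $\epsilon^2$ changes it by $O(\epsilon)$ and bounds six derivatives by $\mathrm{poly}(1/\epsilon)$.

Let $f$ be the average of the smoothed functions. Then $\nabla f(X)V$ is one round of message passing between variables and constraints, and $f^*\le-\mathrm{sdp}(I)+O(\epsilon)$. Apply Theorem 2 to any block that reads these messages. At every stationary point, the output and the minimizing $\pi_c$ have expected value at least $\mathbb E[\mathrm{sdp}]-O(\epsilon)$ and expected average violation $O(\epsilon)$. Thus training solves the relaxation that is optimal under the Unique Games Conjecture [Rag08].

## 3 Optimization Landscape

To first order in $h$, a layer with weights $\theta$ changes the expectation of a function $u$ on $\mathcal M$ by $h\,\mathcal A_\theta u$, where
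$$\mathcal A_\theta u=\langle F(\cdot\,;I,\theta),\nabla u\rangle+\nu\Delta u .$$
Here $\nabla$ and $\Delta$ are the gradient and Laplacian of $\mathcal M$. Define the loss-to-go and the **insertion effect** by
$$u_t(V;I)=\mathbb E[\ell(V_{T+1};I)\mid I,V_t=V],\qquad a_t(\theta)=\mathbb E[(\mathcal A_\theta u_t)(V_t)].$$
Inserting a layer with weights $\theta$ just before layer $t$ changes the final loss by about $h\,a_t(\theta)$. In particular, $a_{T+1}$ measures the effect of appending a layer.

**Obstacle I: Saturated Layers.** If the output can be improved, the loss has a nonzero gradient in the last layer. This does not contradict stationarity. That layer moves the embeddings by only $O(h)$, and its gradient may be balanced by the constraint or the penalty. Earlier layers see the loss only through the rest of the network.

**Solution I: A Conservation Law.** Inserting a copy of layer $t$ just before it, or just after it, gives the same network. Together with stationarity, this implies that $a_t(\theta_t)$, corrected by a term from the penalty, is nearly conserved along the depth. If insertion is useless at one position, it is therefore useless at the end.

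**Obstacle II: Exploding Derivatives.** We still need such a position. Moreover, the errors in the conservation law involve higher derivatives of $u_t$, which in a deterministic network can grow exponentially in $Th$.

**Solution II: Noise.** Each layer adds variance to the final loss in proportion to $|\nabla u_t|^2$. The loss is bounded, so all layers share a fixed budget of squared sensitivity, and some layer is insensitive. Applying the same argument to derivatives bounds them independently of the depth.

**Obstacle III: Bad Embeddings.** Every cut, viewed as a rank-one embedding, is a critical point of $V\mapsto f(VV^\top)$. An output that one layer cannot improve could thus be far from optimal.

**Solution III: Entropy.** Message passing and noise together act on $X$ as a gradient flow for the entropy-regularized relaxation. Its rate of progress bounds the violation of dual feasibility, and hence the optimality gap.

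## 4 An Efficiently Optimizable Deep Sampler

Theorem 2 follows from three propositions. The first holds for any smooth loss $\ell$ and uses no convexity. The norm $\|\ell\|_6$, defined in Appendix A, bounds six derivatives, uniformly in $I$.

**Proposition 1 (No Improving Layer).** *Let $\nu\in(0,1]$ and $J=\mathbb E\,\ell(V_{T+1};I)+R$. Let $W^\circ$ be any output weights for which $F(\cdot\,;I,(W^\circ,\omega))$ does not depend on $\omega$, and write $\mathcal A^\circ=\mathcal A_{(W^\circ,\omega)}$. There is $C=\mathrm{poly}(n,r,p,B,1/\nu,\|\ell\|_6)$ such that, if $N\ge C$, every $N^{-14}$-stationary point satisfies*
$$\mathbb E[(\mathcal A^\circ\ell)(V_{T+1})]\ge-C/N .$$

**Proposition 2 (One Layer Improves Every Bad Output).** *Under Assumption 1, let $\ell$ be as in (2), with*
$$\tau=\frac{\epsilon}{4n},\qquad\mu=\frac{\epsilon\tau}{18n^2K^2},\qquad r\ge1+\frac{4n^3(K+\tau/\mu^2)}{\epsilon},\qquad\nu=\frac{\tau}{r-1}.$$
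*Then, for every $I$ and every $V\in\mathcal M$,*
$$f(VV^\top;I)-f^*(I)\le\frac{3\epsilon}4-\frac n{2\tau}(\mathcal A^\circ\ell)(V).$$

**Proposition 3 (Convergence).** *For the objectives (1) and (2), there is $\Gamma$, polynomial in the parameters above, such that the following holds. Run $k$ steps of projected policy gradient from any initialization, with step size $1/\Gamma$ and batch size $k$. A uniformly random iterate has $\mathbb E[\mathrm{gap}]\le7\Gamma^2/\sqrt k$.*

*Proof of Theorem 2.* Choose $\tau,\mu,r,\nu$ as in Proposition 2. Then $\|\ell\|_6$ is polynomially bounded, and so is the quantity $C$ of Proposition 1. Take $N=\lceil 2nC/(\tau\epsilon)\rceil$. Averaging Proposition 2 over $(I,V_{T+1})$ gives
$$\mathbb E[f-f^*]\le\frac{3\epsilon}{4}+\frac{nC}{2\tau N}\le\epsilon$$
at every $N^{-14}$-stationary point. By Proposition 3 and Markov's inequality, for polynomial $k$ the returned iterate is such a point with probability at least $1-\epsilon/(2K)$. Since $f-f^*\le2K$ always, its expected error is at most $2\epsilon$. ∎

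## 5 Conclusion

In a sufficiently deep noisy residual network, end-to-end training cannot stop while one more message-passing layer would help. For semidefinite relaxations with an entropy regularizer, such a layer helps until the relaxation is solved. Our argument needs small residual steps and a width larger than the number of nodes, and the networks used in practice are far smaller.

**Open Question 1.** For fixed $\epsilon$, does Theorem 1 hold with width and depth polylogarithmic in $n$?

## A Preliminaries and Notation

In Appendices A–C, the letter $C$ denotes a quantity bounded by a fixed polynomial in $n,r,p,B,1/\nu,\|\ell\|_6$. It may change from line to line and never depends on $N$. We assume $N\ge C$. All bounds are uniform in the instance, which we omit from the notation.

For $\alpha=(i,k,l)$ with $k<l$, let $\Omega_\alpha=y_{ik}\partial_{il}-y_{il}\partial_{ik}$. This operator generates a rotation of row $i$. On $\mathcal M$ we have $\sum_\alpha(\Omega_\alpha u)^2=|\nabla u|^2$ and $\sum_\alpha\Omega_\alpha^2=\Delta$. For a word $w=(\alpha_1,\dots,\alpha_j)$, put $\Omega_w=\Omega_{\alpha_1}\cdots\Omega_{\alpha_j}$, and define
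$$|D^ju|^2=\sum_{|w|=j}(\Omega_wu)^2,\qquad\|u\|_j=\max_{i\le j}\,\sup_{\mathcal M}|D^iu|.$$

Extend $u$ off $\mathcal M$ by $\tilde u=u\circ\mathrm{nrm}$. Extension commutes with $\Omega_\alpha$. On $\mathcal M$, the Euclidean gradient and Laplacian of $\tilde u$ are $\nabla u$ and $\Delta u$. Since radial derivatives vanish,
$$\partial_{il}\tilde u(Y)=\|y_i\|^{-2}\sum_ky_{ik}\,\Omega_{(i,k,l)}\tilde u(Y),\tag{3}$$
where $\Omega_{(i,k,l)}$ is antisymmetric in $k,l$. By iterating (3), the derivatives of $\tilde u$ of order $j\le6$ are at most $C\|u\|_j$ wherever all row norms lie in $[1/2,2]$.

Let $\sigma^2=2\nu h$ and $Gu(V)=\mathbb E\,\tilde u(V+\sigma\xi)$. A layer acts on functions by $P_\theta u=(Gu)\circ\Psi_\theta$, so $u_t=P_{\theta_t}u_{t+1}$ and $u_{T+1}=\ell$. By rotation invariance, both $G$ and $\Delta$ commute with every $\Omega_\alpha$.

**Lemma 1 (One Layer).** *For $j\in\{0,2\}$,*
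$$\|P_\theta u-u-h\mathcal A_\theta u\|_j\le Ch^2\|u\|_{j+4},\qquad\|\nabla_\theta P_\theta u-h\nabla_\theta\mathcal A_\theta u\|_0\le Ch^2\|u\|_3 .$$

*Proof.* For $m\in\{2,4\}$, the value $\tilde u(V+\sigma\xi)$ differs from its Taylor polynomial of degree $m-1$ by at most $C\|u\|_m\|\sigma\xi\|^m$. This follows from Taylor's theorem when $\|\sigma\xi\|\le1/2$, and from boundedness of $u$ otherwise. Take expectations, noting that odd moments vanish, and apply the result to each $\Omega_wu$. This gives
$$\|Gu-u\|_j\le Ch\|u\|_{j+2}\quad(j\le3),\qquad\|Gu-u-h\nu\Delta u\|_j\le Ch^2\|u\|_{j+4}\quad(j\le2).$$
Taylor's formula in $h$ for $g\circ\Psi_\theta=\tilde g(V+hF)$, with integral remainder, gives
$$\|g\circ\Psi_\theta-g-h\langle F,\nabla g\rangle\|_j\le Ch^2\|g\|_{j+2}.$$
With $g=Gu$, the first claim follows from the decomposition
$$P_\theta u-u-h\mathcal A_\theta u=\big(g\circ\Psi_\theta-g-h\langle F,\nabla g\rangle\big)+h\langle F,\nabla(g-u)\rangle+\big(g-u-h\nu\Delta u\big).$$
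For the second, $\nabla_\theta P_\theta u=h(\partial_\theta F)^\top\nabla\tilde g(V+hF)$, and $\nabla\tilde g(V+hF)$ is within $Ch\|u\|_3$ of $\nabla u(V)$. ∎

## B Sensitivity Bounds

**Lemma 2 (Depth-Independent Bounds).** *For all weights and all $t$, we have $\|u_t\|_6\le C$. Moreover, the numbers $\rho_t=\mathbb E\big[|D^1u_t|(V_t)+|D^2u_t|(V_t)\big]$ satisfy $\sum_{t\le T}\rho_t\le CT/N$.*

*Proof.* For $\beta\in(0,1]$, define the functions
$$Q'(u)=\sum_{j=1}^6\beta^j|D^ju|^2,\qquad Q(u)=u^2+Q'(u).$$

*Noise.* The Euclidean gradient of $Y\mapsto\mathbb E\,\tilde g(Y+\sigma\xi)$ is $\mathbb E[\tilde g(Y+\sigma\xi)\,\xi]/\sigma$. The constant $1$ and the entries of $\xi$ are orthonormal, so Bessel's inequality gives $(Gg)^2+\sigma^2|D^1Gg|^2\le G(g^2)$. Apply this to $g=\Omega_wu$ and sum over $|w|\le6$ with weights $\beta^{|w|}$:
$$(Gu)^2+(1+2\nu h/\beta)\,Q'(Gu)\le G\,Q(u).\tag{4}$$

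*Residual step.* Write $\Omega_\alpha=\langle O_\alpha Y,\nabla\rangle$ for a linear map $O_\alpha$, and put $Y=V+hF$. The chain rule gives
$$\Omega_\alpha(g\circ\Psi_\theta)=(\Omega_\alpha g)\circ\Psi_\theta+h\big\langle\nabla\tilde g(Y),\,\Omega_\alpha F-O_\alpha F\big\rangle .$$
By (3), the last term equals $h\sum_{\alpha'}c_{\alpha\alpha'}\,(\Omega_{\alpha'}g)\circ\Psi_\theta$ with $\|c_{\alpha\alpha'}\|_5\le C$. By induction on the length of the word,
$$|D^j(g\circ\Psi_\theta)|\le\Big(|D^jg|+Ch\sum_{i=1}^j|D^ig|\Big)\circ\Psi_\theta\qquad(1\le j\le6).$$
Since $\beta^j\le\beta^i$ for $i\le j$, there is a polynomially bounded $C_0\ge1$, independent of $\beta$, such that
$$Q'(g\circ\Psi_\theta)\le(1+C_0h)\,Q'(g)\circ\Psi_\theta.\tag{5}$$

Choose $\beta=\nu/(2C_0)$. As $C_0h\le1$, we have $(1+C_0h)^2\le1+2\nu h/\beta$. So (4) and (5) give, pointwise,
$$Q(u_t)+C_0h\,Q'(u_t)\le P_{\theta_t}Q(u_{t+1}).$$
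Taking suprema yields $\sup Q(u_t)\le\sup Q(\ell)$, which proves the first claim. Taking expectations at $V_t$ and telescoping yields $C_0h\sum_t\mathbb E\,Q'(u_t)(V_t)\le\sup Q(\ell)$. Hence $\sum_t\rho_t^2\le C/h$, and Cauchy–Schwarz gives $\sum_t\rho_t\le C\sqrt{T/h}=CT/N$. ∎

**Lemma 3 (Insertion Effects).** *For $t\le T$ and $\theta\in\Theta$:*

1. $|a_t(\theta)|+\|\nabla a_t(\theta)\|\le C\rho_t$ *and* $\|\nabla^2a_t(\theta)\|\le C$.
2. $\|\nabla_{\theta_t}\mathbb E\,\ell(V_{T+1})-h\nabla a_t(\theta_t)\|\le Ch^2$.
3. $|a_{t+1}(\theta)-a_t(\theta)|\le Ch\,(\|\theta-\theta_t\|+h)$.

*Proof.* Item 1 follows from the definition of $\mathcal A_\theta$ and Lemma 2.

The gradient in Item 2 is $\mathbb E[(\nabla_\theta P_\theta u_{t+1})(V_t)]$ at $\theta=\theta_t$. Apply the second bound of Lemma 1, and use $\|u_t-u_{t+1}\|_1\le Ch$, which follows from the first.

For Item 3,
$$a_{t+1}(\theta)-a_t(\theta)=\mathbb E\big[(P_{\theta_t}\mathcal A_\theta-\mathcal A_\theta P_{\theta_t})u_{t+1}(V_t)\big].$$
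By Lemmas 1 and 2, replacing $P_{\theta_t}$ by $\mathrm{Id}+h\mathcal A_{\theta_t}$ changes this by at most $Ch^2$. The remaining operator is $h$ times the commutator
$$[\mathcal A_{\theta_t},\mathcal A_\theta]=[\mathcal A_{\theta_t},\mathcal A_\theta-\mathcal A_{\theta_t}].$$
The difference $\mathcal A_\theta-\mathcal A_{\theta_t}$ is a first-order operator. Its coefficients and their first two derivatives are at most $C\|\theta-\theta_t\|$. The claim follows from $\|u_{t+1}\|_3\le C$. ∎

## C The Proof of Proposition 1

Let $\boldsymbol\theta$ be $h^2$-stationary; recall that $h^2=N^{-14}$. The domain is a product, so the layerwise gaps
$$\delta_t=\max_{\theta\in\Theta}\langle\nabla_{\theta_t}J,\theta_t-\theta\rangle\ge0$$
sum to at most $h^2$. Put $a_t^\circ=a_t(W^\circ,\omega)$, which does not depend on $\omega$. We must show that $a^\circ_{T+1}\ge-C/N$.

### C.1 Weight Decay

Here $\theta=W$, so $a_t$ is affine and $e_t(\theta)=a_t(\theta)+\|\theta\|^2/(2N)$ is $1/N$-strongly convex. Let $\theta_t^*$ minimize $e_t$ over $\Theta$, with value $m_t$.

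By Lemma 3(2), $\nabla_{\theta_t}J$ is within $Ch^2$ of $h\nabla e_t(\theta_t)$. Thus
$$\|\theta_t-\theta^*_t\|^2/N\le\langle\nabla e_t(\theta_t),\theta_t-\theta_t^*\rangle\le\delta_t/h+Ch\le Ch,$$
so $\|\theta_t-\theta_t^*\|\le CN^{-3}$.

Let $x=\|\theta_{t+1}^*-\theta_t^*\|$. Lemma 3(3) and strong convexity give
$$
\begin{aligned}
m_{t+1}&\ge e_t(\theta^*_{t+1})-Ch(x+N^{-3})\\
&\ge m_t+\frac{x^2}{2N}-Ch(x+N^{-3})\ \ge\ m_t-CN^{-10}.
\end{aligned}
$$
By Lemma 2, some $t_0$ has $\rho_{t_0}\le C/N$, and then $m_{t_0}\ge-C/N$ by Lemma 3(1). Summing over at most $N^9$ layers gives $m_{T+1}\ge-C/N$. Finally, $a^\circ_{T+1}\ge m_{T+1}-p/(2N)$. ∎

### C.2 Smoothness in Depth

Let $d_t=\theta_{t+1}-\theta_t$ for $1\le t<T$, and $d_0=d_T=0$. By Lemma 3(2),
$$\nabla_{\theta_t}J=h\nabla a_t(\theta_t)+N^4(d_{t-1}-d_t)+\mathrm{err}_t,\qquad\|\mathrm{err}_t\|\le Ch^2.\tag{6}$$
We test stationarity in three directions.

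**Step 1: Shrinking all weights.** The choice $\boldsymbol\theta'=0$ gives $\sum_t\langle\nabla_{\theta_t}J,\theta_t\rangle\le h^2$. Summation by parts gives $\sum_t\langle d_{t-1}-d_t,\theta_t\rangle=\sum_t\|d_t\|^2$. By (6) and Lemmas 2 and 3(1),
$$N^4\sum_t\|d_t\|^2\le h^2+Ch\sum_t\rho_t+CTh^2\le CN.\tag{7}$$

**Step 2: Moving a layer toward its successor.** Define the energy
$$H_t=-a_t(\theta_t)+\frac{N^4}{2h}\|d_{t-1}\|^2 .$$
It is at most $C\rho_t+\frac{N^4}{2h}\|d_{t-1}\|^2$. These upper bounds are nonnegative, and they sum to at most $CT/N$ by Lemma 2 and (7). So $H_{t_0}\le C/N$ for some $t_0\le T/2$.

For $t<T$ we have $\langle\nabla_{\theta_t}J,d_t\rangle\ge-\delta_t$, because $\theta_{t+1}\in\Theta$. Also $\langle d_{t-1}-d_t,d_t\rangle\le\frac12(\|d_{t-1}\|^2-\|d_t\|^2)$. Substituting into (6),
$$\langle\nabla a_t(\theta_t),d_t\rangle\ge\frac{N^4}{2h}\big(\|d_t\|^2-\|d_{t-1}\|^2\big)-Ch\|d_t\|-\delta_t/h .$$
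On the other hand, Lemma 3(3) at $\theta=\theta_{t+1}$ and the Hessian bound in Lemma 3(1) give
$$a_{t+1}(\theta_{t+1})-a_t(\theta_t)\ge\langle\nabla a_t(\theta_t),d_t\rangle-C(\|d_t\|^2+h^2).$$
Combining the two,
$$H_{t+1}\le H_t+C(\|d_t\|^2+h^2)+\delta_t/h .$$
By (7), the error terms sum to at most $CN^{-3}$. Therefore
$$a_t(\theta_t)\ge-H_t\ge-C/N\qquad\text{for }T/2\le t\le T.\tag{8}$$

**Step 3: Moving the last layers toward $W^\circ$.** Let
$$\chi_t=\max\{0,\,1-(T-t)/N^6\},\qquad U_t=(W^\circ-W_t,\,0).$$
The point $(\theta_t+\chi_t^2U_t)_t$ is feasible, so
$$\sum_t\chi_t^2\langle\nabla_{\theta_t}J,U_t\rangle\ge-h^2.\tag{9}$$

Since $a_t$ is affine in $W$, we have $\langle\nabla a_t(\theta_t),U_t\rangle=a_t^\circ-a_t(\theta_t)$. If $\chi_t>0$, then Lemma 3(3) gives $a_t^\circ\le a^\circ_{T+1}+ChN^6$, where $hN^6=1/N$. With (8), this yields
$$\langle\nabla a_t(\theta_t),U_t\rangle\le a^\circ_{T+1}+C/N .$$

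After summation by parts, the penalty contributes to (9) the amount
$$
\begin{aligned}
&-N^4\sum_{t<T}\big\langle U_{t+1}-U_t,\ \chi_{t+1}^2U_{t+1}-\chi_t^2U_t\big\rangle\\
&\quad=N^4\sum_{t<T}\Big((\chi_{t+1}-\chi_t)^2\langle U_t,U_{t+1}\rangle-\|\chi_{t+1}U_{t+1}-\chi_tU_t\|^2\Big)\ \le\ CN^{-2}.
\end{aligned}
$$
The last bound uses $\sum_t(\chi_{t+1}-\chi_t)^2=N^{-6}$. Absorbing $\mathrm{err}_t$ into the term $C/N$, inequality (9) becomes
$$\Big(h\sum_t\chi_t^2\Big)\big(a^\circ_{T+1}+C/N\big)\ge-CN^{-2}.$$
Since $h\sum_t\chi_t^2\ge1/(3N)$, we conclude that $a^\circ_{T+1}\ge-C/N$. ∎

## D The Proof of Proposition 2

Fix $I$ and $V$. Put $X=VV^\top$, $X_\mu=X+\mu\,\mathrm{Id}$ and $\varphi(X)=f(X)-\tau\log\det X_\mu$. Let $A=\nabla f(X)$ and define the symmetric matrices
$$S=A-\mathrm{Diag}(AX)+\tau\,\mathrm{Id},\qquad Z=S-\tau X_\mu^{-1},$$
where $\mathrm{Diag}$ keeps only the diagonal. Then $(SX)_{ii}=\tau$ for all $i$, and $\|S\|_F\le3K\sqrt n$.

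**The motion of $X$.** The component of $-AV$ tangent to $\mathcal M$ is $-(S-\tau\,\mathrm{Id})V$. Linear functions on a sphere have Laplacian eigenvalue $-(r-1)$, so $\nu\Delta X=2\tau(\mathrm{Id}-X)$. Hence
$$\dot X:=\mathcal A^\circ X=-(SX+XS)+2\tau\,\mathrm{Id}=-(ZX_\mu+X_\mu Z)+2\mu S .$$
This matrix has zero diagonal. By the chain rule,
$$\mathcal A^\circ\ell=\langle\nabla\varphi,\dot X\rangle+\nu\sum_\alpha\nabla^2\varphi[\Omega_\alpha X,\Omega_\alpha X].$$

**Progress.** We have $\sum_\alpha\|\Omega_\alpha X\|_F^2=\sum_{i\ne j}2(1-X_{ij}^2)\le2n^2$ and $\|\nabla^2\varphi\|\le K+\tau/\mu^2$. The gradient $\nabla\varphi=A-\tau X_\mu^{-1}$ differs from $Z$ by a diagonal matrix. Writing $q=\mathrm{tr}(ZX_\mu Z)\ge\mu\|Z\|_F^2$, we get
$$\langle\nabla\varphi,\dot X\rangle=\langle Z,\dot X\rangle=-2q+2\mu\langle Z,S\rangle\le-q+\mu\|S\|_F^2 .$$
By the choice of $\mu$, $r$ and $\nu$,
$$q\le-\mathcal A^\circ\ell+9\mu K^2n+2\nu n^2(K+\tau/\mu^2)\le-\mathcal A^\circ\ell+\frac{\epsilon\tau}{n}.\tag{10}$$

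**Dual feasibility.** The matrix
$$ZX_\mu Z=SX_\mu S-2\tau S+\tau^2X_\mu^{-1}$$
is positive semidefinite and dominates $-2\tau S$. Its largest eigenvalue is at most its trace $q$. Therefore $S\succeq-\frac q{2\tau}\mathrm{Id}$.

Let $X^*\in\mathcal E$ minimize $f$. The matrix $X-X^*$ has zero diagonal, and $\mathrm{tr}X^*=n$. By convexity,
$$f(X)-f^*\le\langle A,X-X^*\rangle=\langle S,X-X^*\rangle\le n\tau+\frac{nq}{2\tau}.$$
Substituting (10) and $n\tau=\epsilon/4$ completes the proof. ∎

## E The Proof of Proposition 3

Let $Y_t=\Psi_{\theta_t}(V_t)+\sigma\xi_t$, so that $V_{t+1}=\mathrm{nrm}(Y_t)$. Given $I$ and $V_1$, the log-density of $(Y_1,\dots,Y_T)$ is, up to a constant,
$$-\frac1{2\sigma^2}\sum_t\|Y_t-\Psi_{\theta_t}(V_t)\|^2 .$$
Its gradient $\psi$ in $\boldsymbol\theta$ has blocks $(\partial_\theta\Psi_{\theta_t}(V_t))^\top\xi_t/\sigma$. Both $\mathbb E\|\psi\|^2$ and $\mathbb E\|\nabla\psi\|$ are polynomially bounded, where derivatives are taken with the $Y_t$ fixed.

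The policy-gradient estimate is $\hat\ell\,\psi+\nabla R$. Here $\hat\ell=rL(s;I)-\tau\log\det(X+\mu\,\mathrm{Id})$ for (1), and $\hat\ell=\ell(V_{T+1};I)$ for (2). The estimate is unbiased, and
$$\nabla^2J=\mathbb E[\hat\ell(\psi\psi^\top+\nabla\psi)]+\nabla^2R .$$
As $\hat\ell$ is polynomially bounded, a single polynomial $\Gamma\ge1$ bounds the root mean square of the estimate, the Hessian norm, the range of $J$ and the diameter of $\Theta^T$.

The rest is the standard argument of [GLZ16]. Let $\hat g$ be the batch average and $e=\hat g-\nabla J$, so that $\mathbb E\|e\|^2\le\Gamma^2/k$. Let $\boldsymbol\theta+d$ be the projection of $\boldsymbol\theta-\hat g/\Gamma$ onto $\Theta^T$. For every feasible $\boldsymbol\theta'$,
$$\langle\hat g+\Gamma d,\ \boldsymbol\theta'-\boldsymbol\theta-d\rangle\ge0.\tag{11}$$
Taking $\boldsymbol\theta'=\boldsymbol\theta$ and using smoothness,
$$J(\boldsymbol\theta+d)\le J(\boldsymbol\theta)-\frac\Gamma4\|d\|^2+\frac{\|e\|^2}\Gamma .$$
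Summing over $k$ steps shows that $\mathbb E\|d\|^2\le8/k$ at a uniformly random step. For general $\boldsymbol\theta'$, inequality (11) gives $\mathrm{gap}(\boldsymbol\theta)\le2\Gamma^2\|d\|+\Gamma\|e\|$. Hence $\mathbb E[\mathrm{gap}]\le(2\sqrt8+1)\Gamma^2/\sqrt k\le7\Gamma^2/\sqrt k$. ∎
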